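# Multinacci-Section algorithms and the best rate of a line search with $k$ section points

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Golden-Section algorithm keeps its best point at one of two relative positions in the uncertainty interval, and the GS4 algorithm of Pronzato, Wynn and Zhigljavsky at one of four. We ask what can be achieved with $k$ positions. For functions symmetric around their optimum, with expansion of the initial interval allowed, the best log-rate of convergence falls short of the bisection value $\log 2$ by an amount of exact order $2^{-k/2}$. This holds for the ergodic, average and worst-case criteria alike. The order is attained by explicit algorithms whose dynamic system is a tent map and whose rates are given by the multinacci numbers. With ten points, one of them beats GS4 for all three criteria. The matching bound is an entropy inequality, valid for every second-order algorithm that places its new points at $k$ relative positions, whatever its memory. For locally symmetric functions, rates arbitrarily close to the multinacci ones are obtained unless a test point falls exactly on the optimum. A variant with $O(\log k)$ more points keeps the same order of gap on symmetric functions and has the Golden-Section rate, or better, on all uniextremal functions.

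**Abbreviated title**—Multinacci-Section algorithms

**Key words**—Golden Section, multinacci number, line search, dynamic system, tent map, entropy

**AMS subject classification**—65K05, 68Q25, 37E05

## 1 Introduction

Let $f$ be uniextremal, that is, strictly decreasing to the left of an unknown point $x^*\in[A,B]$ and strictly increasing to its right, and put $L_0=B-A$. A second-order algorithm [4, 7] starts from an interval $[A_1,B_1]\supseteq[A,B]$, on which $f$ must be defined, and from an interior test point $E_1$.

At iteration $n$ it compares $f(E_n)$ with the value at a new point $E'_n\in(A_n,B_n)$. We speak of a *success* if $f(E'_n)\le f(E_n)$, and then $E_{n+1}=E'_n$. Otherwise we have a *failure*, and $E_{n+1}=E_n$. The other point becomes an endpoint of $[A_{n+1},B_{n+1}]$, the part beyond it being deleted. (In a tie either deletion is legitimate, and we keep the newer point.) Put
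$$L_n=B_n-A_n,\qquad e_n=\frac{E_n-A_n}{L_n},\qquad e'_n=\frac{E'_n-A_n}{L_n}.$$
Thus $L_N$ is the length of the uncertainty interval after $N$ evaluations. We consider two classes of algorithms.

(i) In a ***$k$-point algorithm***, $e_n$ belongs to a fixed set of at most $k$ points, whatever the outcomes of the comparisons, and $e'_n$ is a fixed function of $e_n$.

(ii) In a ***$k$-ratio algorithm***, $e'_n$ belongs to a fixed set of at most $k$ points, and may depend in any way on all the earlier outcomes.

The second class contains the first. The Golden-Section (GS) algorithm is the 2-point algorithm with $e_n\in\{\lambda,1-\lambda\}$ and $e'_n=1-e_n$, where $\lambda=(\sqrt5-1)/2$. Its log-rate, the limit of $-N^{-1}\log L_N$, is $-\log\lambda\simeq0.481$, and this is worst-case optimal over all uniextremal functions [3, 4].

Faster convergence is possible when $f$ is *symmetric*, that is, an increasing function of $|x-x^*|$. Pronzato, Wynn and Zhigljavsky [7] construct a 4-point algorithm, GS4, with ergodic, average and worst-case log-rates $0.630$, $0.613$ and $0.518$. None of these rates can exceed $\log 2\simeq0.693$. As reported in [7], this bound is attained in the ergodic sense by an algorithm of Wynn and Zhigljavsky [12], and approached in the average sense by a family of algorithms in [6]. Algorithms with finitely many section points are also studied in [6, 8]. To our knowledge, the dependence of the best rate on the number of points has not been determined.

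This paper determines it up to a constant factor in the gap. For symmetric functions, for each of the three criteria, in either class and for every $k\ge8$, we prove that
$$2^{-\lfloor k/2\rfloor-14}\ \le\ \log2-(\text{best log-rate})\ \le\ 2^{-\lfloor k/2\rfloor+1}. \tag{1}$$
Halving the gap thus takes two more section points, and no use of memory can change this order.

### 1.1 Outline of the paper

Section 2 defines the Multinacci-Section (MS) algorithms, and Section 3 identifies their dynamic system. Their finite sample behaviour and their robustness to non-symmetry are studied in Section 4. Section 5 proves the entropy bound and completes the proof of (1). Section 6 shows how to retain the GS guarantee for arbitrary uniextremal functions, and what this costs. Renormalisation, expansion of the initial interval and the use of entropies of partitions are ideas taken from [7, 11].

## 2 The MS algorithm

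Fix an integer $m\ge3$ and a number $\beta\in[1.8,2)$, and define
$$t_i=(\beta-1)\beta^i,\qquad i=0,\dots,m.$$
The point $E_n$ divides the uncertainty interval into two parts. The *front* has length $D_n$ and lies on the side $\sigma_n\in\{-1,+1\}$ of $E_n$. The *rear* has length $t_{i_n}D_n$, for some index $i_n\in\{0,\dots,m\}$. The algorithm $\mathrm{MS}(m,\beta)$ is as follows.

**Step (i):** Set $i_1=0$, $\sigma_1=+1$, $D_1=2L_0/(\beta-1)$ and
$$E_1=B-D_1/2,\qquad [A_1,B_1]=[E_1-t_0D_1,\ E_1+D_1].$$

**Step (ii):** If $i_n<m$, take $E'_n$ in the front. If $i_n=m$, take it in the rear. In both cases its distance from $E_n$ is $1/\beta$ times the length of that part.

**Step (iii):** Compare, delete, and update $(i,\sigma,D)$ according to Table 1. Return to Step (ii).

| index | $E'$ | after a failure | after a success |
|---|---|---|---|
| $i<m$ | $E+\sigma D/\beta$ | $(i+1,\ \sigma,\ D/\beta)$ | $(0,\ -\sigma,\ D/\beta)$ |
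| $i=m$ | $E-\sigma t_{m-1}D$ | $(m-1,\ \sigma,\ D)$ | $(0,\ \sigma,\ t_{m-1}D)$ |

Table 1: The MS algorithm.

**Lemma 1** *$\mathrm{MS}(m,\beta)$ is a $(2m+2)$-point algorithm.*

**Proof.**

A failure divides the length of the tested part by $\beta$ and leaves the other part unchanged. A success keeps only the tested part, which the new best point divides in the ratio $1:t_0$. The new front is the piece between $E_{n+1}$ and $E_n$. This justifies Table 1.

Hence $e_n$ is $1/(1+t_{i_n})$ or $t_{i_n}/(1+t_{i_n})$, according to $\sigma_n$. Since $\beta(\beta-1)^2>1$, we have
$$1<1/t_0<t_1<\dots<t_m. \tag{2}$$
The $2m+2$ possible values of $e_n$ are therefore distinct. So $e_n$ determines $(i_n,\sigma_n)$, and hence $e'_n$. ■

The *multinacci number* $\beta_m$ is the root in $(1,2)$ of $\beta^m=\beta^{m-1}+\dots+\beta+1$, or equivalently of $\beta+\beta^{-m}=2$. By convexity, for $\beta\in(1,2)$,
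$$\beta+\beta^{-m}\le2\iff\beta\le\beta_m, \tag{3}$$
and the same holds with strict inequalities. The numbers $\beta_m$ increase with $m$, and $\beta_3\simeq1.83929$, $\beta_4\simeq1.92756$, $\beta_5\simeq1.96595$. We write $\mathrm{MS}(m)$ for $\mathrm{MS}(m,\beta_m)$.

**Lemma 2** *For $m\ge3$, we have $2^{-m}<2-\beta_m<2^{1-m}$ and $\log(2/\beta_m)\le2^{-m}$.*

**Proof.**

First, $2-\beta_m=\beta_m^{-m}>2^{-m}$. For $x=2-2^{1-m}$ we have $x^m(2-x)\ge2(1-m2^{-m})>1$, so $x<\beta_m$ by (3). It follows that $(\beta_m/2)^{m+1}\ge1-(m+1)2^{-m}\ge\frac12$. Thus $\log(2/\beta_m)=\log(1+\beta_m^{-m-1})\le2^{-m}$. ■

## 3 Renormalisation and dynamic system

We renormalise by the length of the front rather than by $L_n$, and set
$$y_n=\frac{2\sigma_n(x^*-E_n)}{D_n}.$$
The expansion in Step (i) maps $x^*\in[A,B]$ onto $y_1\in[2-\beta,1]$.

**Lemma 3** *Let $1.8\le\beta\le\beta_m$ and let $f$ be symmetric. Then, for every $x^*\in[A,B]$ and every $n\ge1$,*
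$$i_n\le m-1,\qquad (2-\beta)\beta^{i_n}\le y_n\le1,\qquad y_{n+1}=\min(\beta y_n,\ 2-\beta y_n).$$

**Proof.**

The first two assertions hold for $n=1$. Suppose that they hold at iteration $n$. In the coordinate $y$, the points $E_n$ and $E'_n$ are at $0$ and $2/\beta$, so a success occurs exactly when $\beta y_n\ge1$.

After a success, $i_{n+1}=0$ and $y_{n+1}=2-\beta y_n\in[2-\beta,1]$. After a failure, $i_{n+1}=i_n+1$ and $y_{n+1}=\beta y_n\in[(2-\beta)\beta^{i_{n+1}},1)$. A failure is impossible when $i_n=m-1$, since then $\beta y_n\ge(2-\beta)\beta^m\ge1$ by (3). ■

The dynamic system is thus the tent map of slope $\beta$, restricted to its core $[2-\beta,1]$. The index $m$ serves only to recover from non-symmetry.

Lemma 3 also shows that at most $m$ consecutive deletions are made on the same side. This explains the appearance of $\beta_m$, which is the classical growth rate of binary words with runs of length at most $m$, see [2].

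## 4 Finite sample behaviour of the MS algorithm

### 4.1 Performance characteristics

For a symmetric function, $L_N$ depends on $x^*$ only. Following [7], we take $x^*$ uniformly distributed on $[A,B]$ and put $ML_N=\sup_{x^*}L_N$. The ergodic, average and worst-case log-rates are
$$\Lambda_{\rm erg}=\limsup_{N\to\infty}\frac{-\mathbb E\log L_N}{N},\quad \Lambda_{\rm av}=\limsup_{N\to\infty}\frac{-\log \mathbb E L_N}{N},\quad \Lambda_{\rm wc}=\limsup_{N\to\infty}\frac{-\log ML_N}{N}.$$
By Jensen's inequality,
$$\Lambda_{\rm wc}\le\Lambda_{\rm av}\le\Lambda_{\rm erg}. \tag{4}$$

### 4.2 Behaviour when $f$ is symmetric

**Theorem 1** *Let $1.8\le\beta\le\beta_m$ and let $f$ be symmetric. For every $x^*\in[A,B]$ and $N\ge1$, the algorithm $\mathrm{MS}(m,\beta)$ satisfies*
$$\frac{2\beta}{\beta-1}\ \le\ \frac{\beta^{N-1}L_N}{L_0}\ \le\ \frac{2}{\beta-1}+2\beta^{m-1}. \tag{5}$$
*In particular $\Lambda_{\rm wc}=\Lambda_{\rm av}=\Lambda_{\rm erg}=\log\beta$, and the three upper limits are limits.*

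**Proof.**

By Lemma 3 only the first row of Table 1 is used. Hence $D_N=D_1\beta^{1-N}$ and $L_N=(1+t_{i_N})D_N$, with $0\le i_N\le m-1$. ■

Like GS, and unlike GS4, the MS algorithm has the same asymptotic rate for every $x^*$. We can also compare it with the Fibonacci algorithm, which gives $L_N=L_0/F_{N+1}$, where $F_1=F_2=1$.

**Corollary 1** *For symmetric functions, the 10-point algorithm $\mathrm{MS}(4)$ gives $L_N<L_0/F_{N+1}$ for every $x^*\in[A,B]$ and every $N\ge18$.*

**Proof.**

The right-hand side of (5) is less than $16.5$, and $\beta_4^{17}>69\,900$. Since $F_{19}=4181$ and $16.5\times4181<69\,000$, the result holds for $N=18$. It persists because $F_{N+2}/F_{N+1}\le5/3<\beta_4$. ■

The corresponding statement for GS4 requires $N\ge42$ [7, Corollary 1].

### 4.3 Robustness with respect to non-symmetry

Call $f$ *locally symmetric* if for every $\kappa>1$ there is $\delta>0$ such that
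$$\kappa|x-x^*|<|x'-x^*|\le\delta\ \Longrightarrow\ f(x)<f(x'). \tag{6}$$
This holds whenever $f(x)-f(x^*)\sim C|x-x^*|^\gamma$ as $x\to x^*$, with $C,\gamma>0$. It therefore covers the class considered in [7], and all twice differentiable functions with $f''(x^*)>0$.

**Theorem 2** *Let $1.8\le\beta<\beta_m$, and let $f$ be uniextremal and locally symmetric. If no test point of $\mathrm{MS}(m,\beta)$ equals $x^*$, then $\beta^NL_N$ stays between two positive constants, which depend on $f$.*

**Proof.**

By (3) we can choose $\kappa>1$ such that $\theta=\kappa/(1+\kappa)$ satisfies
$$\theta(\beta+\beta^{-m})<1. \tag{7}$$
Each iteration multiplies $L_n$ by a factor from a finite subset of $(0,1)$, so $L_n\to0$. As $x^*$ is interior to $[A_1,B_1]$, for large $n$ each endpoint $P\in\{A_n,B_n\}$ is an earlier test point, and so $f(E_n)\le f(P)$. For large $n$, (6) then gives $|E_n-x^*|\le\kappa|P-x^*|$. Since $x^*\in[A_n,B_n]$, this implies
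$$\frac{x^*-E_n}{P-E_n}\le\theta,\qquad P\in\{A_n,B_n\}. \tag{8}$$

There are infinitely many successes, since otherwise $E_n$ would be eventually constant, and hence equal to $x^*$. Consider a success at a large $n$, the step being made towards the endpoint $P$. Then $E_{n+1}=E_n+(P-E_n)/\beta$ and $D_{n+1}=|P-E_n|/\beta$. By (8), $x^*$ lies in the new front, at a distance at least $(1-\beta\theta)D_{n+1}$ from $E_{n+1}$.

Suppose that the next $m$ comparisons are failures. The best point does not move, and the front shrinks to the length $\beta^{-m}D_{n+1}$. Now (8) bounds the same distance above by $\theta\beta^{-m}D_{n+1}$, which contradicts (7).

So another success occurs before the index reaches $m$. By induction, the index stays below $m$ from then on, and each iteration divides $D_n$ by $\beta$. ■

The exceptional values of $x^*$ lie in a countable set independent of $f$. If a test point does equal $x^*$, the index ends up alternating between $m-1$ and $m$, and $L_N$ is of order $\beta^{-N/2}$.

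## 5 Asymptotic behaviour of general $k$-ratio algorithms

Throughout this section $f$ is symmetric and $x^*$ is uniform on $[A,B]$. We fix a $k$-ratio algorithm, with an arbitrary initial interval, and denote by $\Sigma$ its set of values of $e'_n$. Ties have probability zero and are ignored. Put
$$j=\lfloor k/2\rfloor,\qquad M=j+6.$$
After reflecting the line if necessary, we may assume that
$$\Sigma\cap(0,\tfrac12)\ \text{has at most } j\text{ elements}. \tag{9}$$

### 5.1 Partitions

Write $\mathsf L$ for a left deletion and $\mathsf R$ for a right deletion. A word $v$ in these letters, of length $|v|$, is a history of the algorithm. It determines:

- the length $\ell(v)$ of the uncertainty interval;
- the next ratio $e'(v)$;
- the next two points to be compared, which we write $c(v)\pm g(v)$ with $g(v)>0$.

We call $c(v)$ the *cut*. The next letter is $\mathsf L$ if $x^*>c(v)$ and $\mathsf R$ if $x^*<c(v)$.

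The values of $x^*$ that produce $v$ form an interval $K(v)$, contained in the uncertainty interval. The probability of $v$ is $P(v)=|K(v)|/L_0$. We write $P(w\mid v)=P(vw)/P(v)$.

Four elementary relations will be used:
$$c(v\mathsf L)-c(v)=\tfrac12\,e'(v\mathsf L)\,\ell(v\mathsf L), \tag{10}$$
$$\ell(v\mathsf L)\ge(1-e'(v))\,\ell(v), \tag{11}$$
$$g(v)+g(v\mathsf R)\ge c(v)-c(v\mathsf R), \tag{12}$$
$$\ell(v\mathsf R\mathsf L^i)\ge g(v)+|K(v\mathsf R\mathsf L^i)|,\qquad i\ge0. \tag{13}$$

For (10), note that after a left deletion the old cut is $(A_n+E_n)/2$ and the new one is $(E'_n+E_n)/2$. Relation (11) holds because a left deletion removes nothing to the right of the new point. For (12), the point $c(v)-g(v)$ is also one of the two points $c(v\mathsf R)\pm g(v\mathsf R)$. For (13), the right endpoint stays at $c(v)+g(v)$ during the left deletions, while $K(v\mathsf R\mathsf L^i)$ lies to the left of $c(v)$.

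### 5.2 Departure from bisection

During a long run of left deletions the uncertainty interval hardly shrinks, whereas bisection of $K$ calls for ever smaller moves of the cut. By (10), each move then needs a new element of $\Sigma$. The next lemma makes this quantitative.

Let $\mathcal W$ be the set consisting of the empty word $\emptyset$ and all words $\mathsf{RL}^i$ and $\mathsf{RRL}^i$, $i\ge0$, of length at most $M-1$. It is closed under taking prefixes.

**Lemma 4** *For every history $v$ with $P(v)>0$, there are $w\in\mathcal W$ and a letter $a$ such that*
$$\big|\,2^{|wa|}P(wa\mid v)-1\,\big|>\tfrac16 .$$

**Proof.**

Rescale so that $|K(v)|=1$, and omit the prefix $v$ from the notation. Suppose, to the contrary, that
$$\tfrac56\,2^{-|wa|}\le|K(wa)|\le\tfrac76\,2^{-|wa|}\qquad\text{for all }w\in\mathcal W,\ a\in\{\mathsf L,\mathsf R\}. \tag{14}$$
Then $c(w)$ is interior to $K(w)$ for every $w\in\mathcal W$. Consequently, if $w\mathsf L\in\mathcal W$, the endpoints of $K(w\mathsf{LR})$ are $c(w)$ and $c(w\mathsf L)$, and (10) gives
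$$e'(w\mathsf L)=\frac{2|K(w\mathsf{LR})|}{\ell(w\mathsf L)}. \tag{15}$$

We first find a run in which $e'$ is already small. The endpoints of $K(\mathsf{RL})$ are $c(\mathsf R)$ and $c(\emptyset)$, so (12) and (14) give $g(\emptyset)+g(\mathsf R)\ge\frac56\cdot\frac14$. By (13) and (14),
$$\ell(\mathsf{RLLLL})+\ell(\mathsf{RRLLL})\ \ge\ \tfrac56\left(\tfrac14+\tfrac1{32}+\tfrac1{32}\right)=\tfrac56\cdot\tfrac5{16}.$$
One of these two words, say $w_0$, has $\ell(w_0)\ge\frac56\cdot\frac5{32}$. By (14) and (15),
$$e'(w_0)\le\frac{2\cdot\frac76\cdot\frac1{64}}{\frac56\cdot\frac5{32}}=\frac7{25}.$$

Now continue the run. The words $w_s=w_0\mathsf L^s$, $0\le s\le j$, have length at most $j+5$ and so belong to $\mathcal W$. If $s<j$ and $e'(w_s)\le7/25$, then (15), (14) and (11) give
$$\frac{e'(w_{s+1})}{e'(w_s)}=\frac{|K(w_{s+1}\mathsf R)|}{|K(w_s\mathsf R)|}\cdot\frac{\ell(w_s)}{\ell(w_{s+1})}\le\frac7{10}\cdot\frac{25}{18}<1 .$$
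By induction, $\frac12>e'(w_0)>e'(w_1)>\dots>e'(w_j)$. These are $j+1$ distinct elements of $\Sigma\cap(0,\frac12)$, which contradicts (9). ■

### 5.3 Entropy bound and the best rate

**Theorem 3** *For every $k$-ratio algorithm, with $f$ symmetric and $x^*$ uniform on $[A,B]$, and for every $N\ge\lfloor k/2\rfloor+6$,*
$$\mathbb E\log\frac{L_N}{L_0}\ \ge\ -(N-1)\log2+\big(N-\lfloor k/2\rfloor-6\big)\,2^{-\lfloor k/2\rfloor-14}.$$

**Proof.**

Histories of probability zero are omitted from all sums, and $0\log0=0$. Define the information lost at the history $z$ by
$$d(z)=\sum_{a\in\{\mathsf L,\mathsf R\}}P(a\mid z)\log\big(2P(a\mid z)\big)\ \ge0 .$$
Since $L_N\ge|K(z)|$ on a history $z$ of length $N-1$, the chain rule for entropy [1] gives
$$\mathbb E\log\frac{L_N}{L_0}\ \ge\sum_{|z|=N-1}P(z)\log P(z)=-(N-1)\log2+\sum_{|z|\le N-2}P(z)\,d(z). \tag{16}$$

Fix $v$ with $P(v)>0$. Let $\partial\mathcal W$ be the set of leaves of the binary tree whose internal nodes are the words of $\mathcal W$. The chain rule on this tree reads
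$$\sum_{w\in\mathcal W}P(w\mid v)\,d(vw)=\sum_{u\in\partial\mathcal W}P(u\mid v)\log\frac{P(u\mid v)}{2^{-|u|}}. \tag{17}$$

Take $wa$ from Lemma 4, and put $p=P(wa\mid v)$ and $q=2^{-|wa|}\ge2^{-M}$. Divide the leaves into those that begin with $wa$ and the others. By the log-sum inequality [1], and then $x\log(x/y)\ge x-y$, the right-hand side of (17) is at least
$$p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ \ge\ q\,\chi(p/q),\qquad \chi(x)=x\log x-x+1 .$$
The function $\chi$ is convex, with its minimum at $1$, and both $\chi(5/6)$ and $\chi(7/6)$ exceed $0.013>3\cdot2^{-8}$. Hence
$$\sum_{w\in\mathcal W}P(vw)\,d(vw)\ \ge\ 3\cdot2^{-M-8}\,P(v). \tag{18}$$

Sum (18) over all $v$ with $0\le|v|\le N-1-M$. The right-hand sides add up to $3(N-M)2^{-M-8}$. On the left, each word $z=vw$ has length at most $N-2$.

Moreover, each $z$ appears at most three times. If $z$ ends with $\mathsf R$, its only possible suffixes in $\mathcal W$ are $\emptyset$, $\mathsf R$ and $\mathsf{RR}$. If it ends with exactly $i\ge1$ letters $\mathsf L$, they are $\emptyset$, $\mathsf{RL}^i$ and $\mathsf{RRL}^i$.

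The last sum in (16) is therefore at least $(N-M)2^{-M-8}$. ■

By conditioning, the same bound holds when the ratios are chosen from $\Sigma$ with the help of randomisation independent of $x^*$.

**Theorem 4** *Let $k\ge8$, and let $\Lambda$ be any one of the rates $\Lambda_{\rm erg},\Lambda_{\rm av},\Lambda_{\rm wc}$ for symmetric functions. Let $\Lambda^*(k)$ be its supremum over $k$-point algorithms, or over $k$-ratio algorithms, with expansion of the initial interval allowed. Then*
$$2^{-\lfloor k/2\rfloor-14}\ \le\ \log2-\Lambda^*(k)\ \le\ 2^{-\lfloor k/2\rfloor+1}.$$

**Proof.**

The first inequality follows from Theorem 3 and (4). For the second, take $m=\lfloor k/2\rfloor-1$. By Lemma 1, $\mathrm{MS}(m)$ is a $k$-point algorithm. By Theorem 1 and Lemma 2, its three rates equal $\log\beta_m\ge\log2-2^{-m}$. ■

## 6 Retaining the Golden-Section guarantee

On a function with no symmetry, MS may be slower than GS, and so may GS4. In this section $x^*$ may lie anywhere in $[A_1,B_1]$ when $f$ is only assumed uniextremal. We put $\varphi=1/\lambda$.

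### 6.1 A safeguarded algorithm

Call $t$ the *shape* of a state if $E_n$ divides the interval in the ratio $1:t$. The shapes $t$ and $1/t$ are identified.

An identity $t=y(1+x)$, with $x,y>0$, defines a rule for the shape $t$. Scale the two parts to lengths $1$ and $t$, and place the new point in the second, at distance $y$ from $E_n$. (If $t=1$, use the right-hand part.) The next shape is $y$ after a failure and $x$ after a success. For example, GS is the rule $\varphi=\lambda(1+\varphi)$.

**Theorem 5** *For every $m\ge5$ there are a number $\beta$ with $2-2^{2-m}<\beta\le\beta_m$ and a $k$-point algorithm with $k\le2m+8\log_2m+7$, such that:*

*(i) on symmetric functions with $x^*\in[A,B]$ it coincides with $\mathrm{MS}(m,\beta)$;*

*(ii) on every uniextremal function, $L_N\le L_1\lambda^{N-1-k/2}$ for all $N$.*

**Proof.**

We choose $\beta$ so that $t_m$ can be generated from $\varphi$ by a short sequence of rules. Let
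$$G(\eta)=(1-\eta)^{-1}(1-\eta/2)^{-m}-1,\qquad 0\le\eta<1,$$
so that $t_m=2^m/(1+G(2-\beta))$. The function $G$ is increasing and convex, with $G(0)=0$.

Put $\eta_m=2-\beta_m$. By Lemma 2, $G(\eta_m)\ge\eta_m>2^{-m}$. Also $1/(1+G(\eta_m))\ge1-(m+2)2^{-m}\ge25/32$, so $G(\eta_m)<\frac12$. The integer $q$ defined by $G(\eta_m)\le2^{-q}<2G(\eta_m)$ thus satisfies $1\le q<m$.

Define $\beta$ by $G(2-\beta)=2^{-q}$. Since $G(2\eta_m)\ge2G(\eta_m)$, we get $\eta_m\le2-\beta<2\eta_m<2^{2-m}$. In particular $\beta>1.8$. Moreover,
$$t_m=\frac{2^{m+q}}{2^q+1}$$
is rational and is not an integer.

We now list auxiliary shapes. The first is $\varphi$, with the GS rule. Each later one is given a rule that leads only to earlier shapes, and shapes already listed are skipped. Let $p=\lfloor\log_2m\rfloor$.

1. List $1=\lambda(1+\lambda)$.
2. List $2^b-1$ and $2^b$ for $b=1,2,4,\dots,2^p$, using $2^b=1\cdot(1+(2^b-1))$ and $2^{2b}-1=(2^b-1)(1+2^b)$.
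3. Reach each of $2^m$ and $2^q$ with at most $p$ more shapes, using binary expansions and $2^{a+b}=2^a(1+(2^b-1))$.
4. List $t_m$, using $1/t_m=2^{-m}(1+2^{-q})$.

The list has at most $4p+4$ shapes. The algorithm starts as $\mathrm{MS}(m,\beta)$. It uses the first row of Table 1 for the shapes $t_0,\dots,t_{m-1}$, and the rules above for the auxiliary shapes.

We must check that no shape has been given two rules. By (2), the shapes $t_0,\dots,t_m$ are distinct. The shape $t_0$ is not auxiliary, since $1<1/t_0<1.25$. If some $t_i$ with $1\le i<m$ were an integer or $\varphi$, then $\beta$, a root of $X^{i+1}-X^i-t_i$, would be an algebraic integer. So would $t_m$, which is false.

Each shape gives two points, except the shape $1$, which gives one. The number of points is thus $k\le2(m+4p+4)-1$, and fewer than $k/2$ shapes differ from $\varphi$.

Assertion (i) follows from Lemma 3, since the shape $t_m$ is never reached. For (ii), let $n_0\le N$ be the last time at which the shape is $t_0$. Auxiliary shapes lead only to auxiliary shapes, so all earlier iterations used the first row of Table 1, and
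$$L_{n_0}=L_1\beta^{1-n_0}\le L_1\lambda^{n_0-1}.$$
Between times $n_0$ and $N$, each shape other than $\varphi$ occurs at most once. All but fewer than $k/2$ of these iterations therefore multiply the length by $\lambda$, and the others do not increase it. ■

Thus, with $k$ points, the GS rate on all uniextremal functions is compatible with a gap $O(k^42^{-k/2})$ on symmetric functions. By Theorem 3, only the factor $k^4$ could be improved.

### 6.2 The price of the guarantee

Once it has reached the shape $t_m$, the algorithm of Theorem 5 turns into GS for good. It therefore lacks the property of Theorem 2. This cannot be avoided.

**Theorem 6** *Suppose that a $k$-point algorithm satisfies $L_N\le C\lambda^N$ for some constant $C$, all $N$ and all functions uniextremal on $[A_1,B_1]$. Then every finite history can be extended to one after which the algorithm coincides with GS, whatever the later outcomes. In particular, its log-rate is exactly $-\log\lambda$ on some locally symmetric function.*

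**Proof.**

Every finite history is produced by some locally symmetric uniextremal function. To see this, put $f(A_1)=f(B_1)=1$ and $f(E_1)=0$. Give a successful point the value $f(E_n)-1$. Give a failing point a value strictly between $f(E_n)$ and the value at the endpoint it replaces. Then interpolate monotonically on each side of the last best point, and symmetrically near it. The bound $L_N\le C\lambda^N$ thus holds along every history.

We use a linear potential of the kind familiar from Fibonacci search, cf. [10]. If $E_n$ divides the interval into parts $a\le b$, put $\Phi=b+\lambda a\le L_n$. Call a state *strict* if one of its two outcomes has potential larger than $\lambda\Phi$.

If $a<b$ and the new point is in the shorter part, a failure leaves a potential larger than $b\ge\lambda\Phi$, so the state is strict. If the new point is in the part of length $b$, at distance $h$ from $E_n$, the potentials after a failure and after a success satisfy
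$$\Phi_{\rm f}\ge a+\lambda h,\qquad\Phi_{\rm s}\ge b-\lambda^2h,\qquad\text{so that}\qquad\lambda^2\Phi_{\rm f}+\lambda\Phi_{\rm s}\ge\lambda\Phi .$$
Since $\lambda^2+\lambda=1$, in a non-strict state all these are equalities and $\Phi_{\rm f}=\Phi_{\rm s}=\lambda\Phi$. This forces $h\le a$ and $h=b-a$. Hence $t=b/a\in(1,2]$, and the next shape is $1/(t-1)\ge1$.

From any history we can reach a closed communicating class of the finite transition graph. Suppose that this class contains a strict state. Give the two outcomes positive probabilities in each state, in such a way that $\mathbb E(\Phi_{n+1}/\Phi_n\mid e_n)\ge\lambda$, with strict inequality in the strict states. Weight each transition by its probability times its factor $\Phi_{n+1}/\Phi_n$. The resulting non-negative irreducible matrix has row sums at least $\lambda$, one of them larger. Its Perron root then exceeds $\lambda$ [9], which contradicts $\Phi_N\le C\lambda^N$.

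So the class has no strict state, and $t\mapsto1/(t-1)$ maps its finite set of shapes, a subset of $(1,2]$, into itself. This map multiplies $|t-\varphi|$ by $\varphi/(t-1)>1$. The only possible shape is therefore $\varphi$, and the rule $h=b-a$ is that of GS. ■

## 7 Discussion and conclusions

Table 2 compares the algorithms on symmetric functions. The entries for GS and GS4 are taken from [7]. The bounds on $ML_{30}$ for MS follow from (5).

| | points | $\Lambda_{\rm erg}$ | $\Lambda_{\rm av}$ | $\Lambda_{\rm wc}$ | $ML_{30}/L_0$ |
|---|---|---|---|---|---|
| GS | 2 | 0.48121 | 0.48121 | 0.48121 | $8.70\cdot10^{-7}$ |
| GS4 (expanded) | 4 | 0.63006 | 0.61273 | 0.51773 | $7.37\cdot10^{-7}$ |
| MS(3) | 8 | 0.60938 | 0.60938 | 0.60938 | $<1.94\cdot10^{-7}$ |
| MS(4) | 10 | 0.65626 | 0.65626 | 0.65626 | $<9.0\cdot10^{-8}$ |
| MS(5) | 12 | 0.67597 | 0.67597 | 0.67597 | $<9.8\cdot10^{-8}$ |

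Table 2: Performances on symmetric functions ($\log 2\simeq0.69315$).

The worst-case log-rate of MS(4) exceeds even the ergodic log-rate of GS4. In exchange, MS needs a larger initial expansion: $L_1\simeq4.16\,L_0$ for MS(4), against $1.81\,L_0$ for GS4. Like GS4, it uses comparisons only, in contrast with the accelerations of GS that rely on function values and convexity [5].

It is asked in [7] whether a second-order algorithm can have worst-case log-rate $\log2$ on symmetric functions. Theorem 4 shows that this value is the supremum over algorithms with finitely many ratios, and that none of them attains it, even in the ergodic sense. In particular, the ergodically optimal algorithm of [12] necessarily uses infinitely many ratios.

We have not tried to optimise the constants in (1), and we do not claim that $\mathrm{MS}(m)$ is exactly optimal among $(2m+2)$-point algorithms. It remains open whether $2^{k/2}(\log2-\Lambda^*(k))$ converges along even $k$, and whether the factor $k^4$ in Section 6.1 can be removed.
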